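# A MINIMUM PRINCIPLE FOR OPTIMAL CONTROL PROBLEMS WITH ARBITRARY DELAYS AND MIXED CONSTRAINTS OF CRITICAL REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth optimal control problems with finitely many constant delays in state and control and with mixed control-state inequality constraints. The delays need not be commensurate; let $\varrho$ be their rank over $\mathbb Q$. In place of a uniform constraint qualification, we require that each active constraint can be relaxed separately by a control variation of size $O(L^{-s})$ at a distance of $L$ delay steps. For $s>\varrho-2$, every Pontryagin minimum satisfies a Minimum Principle with bounded multipliers. At the critical value $s=\varrho-2$, where uniform regularity can fail, the principle holds with integrable multipliers if the optimal control is continuous almost everywhere or the constraints are convex. The minimum condition covers all regular changes of finitely many control values. For each $\varrho\ge2$, examples with suitable delays show that both statements are sharp. For difference constraints, a rank condition on finite sets of active constraints suffices for all problems exactly when $\varrho\le2$.

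*Key words and phrases.* Optimal control, incommensurate delays, minimum principle, mixed constraints, constraint qualification.

## 1. Introduction

Transport and reaction times lead to control problems whose dynamics and constraints involve past values of the state and the control. Göllmann, Kern and Maurer [9] and Göllmann and Maurer [10] stated a Minimum Principle for such problems with mixed constraints. Their proof stacks the shifted variables into an undelayed problem, following Guinn [11], and therefore needs commensurate delays. Boccia and Vinter [2], using ideas of Warga and Zhu [17], removed commensurability for nonsmooth problems with pure control constraints, and Vinter [16] treated pure state constraints. Without delays, conditions of Mangasarian–Fromovitz type yield multiplier functions [5]. When they fail, measures appear, as in the theory of Dubovitskii and Milyutin [6, 7]; see also [1]. We know of no published principle for constraints that couple control values at incommensurate delays.

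Such constraints can link one instant to infinitely many others. A uniform Mangasarian–Fromovitz condition asks for one bounded control variation that relaxes all the linked constraints at once. We ask only that each can be relaxed separately, and we determine how fast the relaxing variation must decay. The critical exponent is $\varrho-2$, where $\varrho$ is the rational rank of the delays (Section 2). The main result (Section 3) gives the conditions of [10], with a stronger minimum condition at regular comparison values, for arbitrary delays. It includes the critical case, in which the multipliers are integrable, provided that the control is continuous almost everywhere or the constraints are convex. For difference constraints we characterize the delays for which a finite rank condition is enough (Section 4). Section 5 shows that the exponent is sharp. It also shows that the regularity assumption of [10] does not guarantee nontrivial multipliers, even for one delay.

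The hull used below is a delayed version of the closure in measure of Dubovitskii and Milyutin [7], and the separation argument follows their scheme. The examples draw on interval translation maps [3], lacunary cocycles over rotations [8, 12] and the Pólya urn flow [14].

## 2. Control problems with arbitrary constant delays

Let $T>0$ and $0=r_0<r_1<\dots<r_d$ with $d\ge1$. Write $\mathbf x(t)=(x(t-r_0),\dots,x(t-r_d))$, and similarly for other functions. We minimize $J=g(x(T))$ over $(u,x)\in L^\infty([0,T],\mathbb R^m)\times W^{1,\infty}([0,T],\mathbb R^n)$ subject to

$$\dot x(t)=f(t,\mathbf x(t),\mathbf u(t)),\qquad C(t,\mathbf x(t),\mathbf u(t))\le0\quad\text{a.e. on }[0,T],$$

$$x=x_0\ \text{on }[-r_d,0],\qquad u=u_0\ \text{on }[-r_d,0),\qquad\psi(x(T))=0 .$$

The functions $g,f,C,\psi$ are $C^1$, with $C$ and $\psi$ taking values in $\mathbb R^p$ and $\mathbb R^q$. The functions $x_0,u_0$ are continuous on $[-r_d,0]$. The delayed arguments are denoted by $y=(y_0,\dots,y_d)$ and $v=(v_0,\dots,v_d)$. Integral costs are covered by adding a state variable.

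An admissible pair $(\hat u,\hat x)$ is a *Pontryagin minimum* [15] if for every $R$ there is $\varepsilon>0$ such that no admissible pair with $\|u\|_\infty\le R$ and $\|u-\hat u\|_1+\|x-\hat x\|_\infty<\varepsilon$ has a smaller cost. We fix such a pair, with $\hat u$ bounded and Borel. A hat on a function denotes evaluation along this pair. Such functions, and all multipliers, are extended by zero outside $[0,T]$. A star denotes transposition, and $|\cdot|$ is the sum norm.

The group $\Gamma=\mathbb Zr_1+\dots+\mathbb Zr_d\subset\mathbb R$ is isomorphic to $\mathbb Z^\varrho$. The delays are commensurate exactly when $\varrho=1$, and any two delays have $\varrho\le2$. Fix a basis of $\Gamma$, and let $\|\gamma\|$ be the maximum norm of the coordinates of $\gamma$.

**Configurations.** Extend $u_0$ to a bounded continuous function on $\mathbb R$, and let every control equal $u_0$ outside $[0,T)$. A *configuration* is a triple $\omega=(t,\sigma,w)$ in which

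- $t\in\mathbb R$;
- $\sigma$ is one of the two families $(\chi_{[0,T)}(t+\gamma))_{\gamma\in\Gamma}$ and $(\chi_{(0,T]}(t+\gamma))_{\gamma\in\Gamma}$;
- $w\in(\mathbb R^m)^\Gamma$, with $w_\gamma=u_0(t+\gamma)$ whenever $\sigma_\gamma=0$.

The entry $w_\gamma$ stands for a control value at time $t+\gamma$. Configurations form a closed set $\Omega$ in the product topology, invariant under the shifts $S_\gamma\omega=(t+\gamma,\sigma_{\gamma+\cdot},w_{\gamma+\cdot})$. If $h$ is $f$, $C$ or one of their derivatives, put

$$h[\omega]=h(t,\hat{\mathbf x}(t),w_{-r_0},\dots,w_{-r_d})\ \text{ if }\sigma_0=1,\qquad h[\omega]=0\ \text{ otherwise}.$$

This function is continuous on $\Omega$. We call $\omega$ *admissible* if $C[S_\gamma\omega]\le0$ for all $\gamma$. Its active set is $I(\omega)=\{(\gamma,j):\sigma_\gamma=1,\ C_j[S_\gamma\omega]=0\}$.

The optimal control defines $\hat\omega(t)=(t,\chi_{[0,T)}(t+\cdot),\hat u(t+\cdot))$, and $S_\gamma\hat\omega(t)=\hat\omega(t+\gamma)$. Let $\ell$ be the image of Lebesgue measure on $\mathbb R$ under $\hat\omega$. Its support $K$ is the *hull*. Both $\ell$ and $K$ are shift invariant, the elements of $K$ are admissible, and $\hat\omega(t)\in K$ for a.e. $t$. The sets

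$$K_0=\{\omega\in K:\sigma_0=1\},\qquad K_j=\{\omega\in K_0:C_j[\omega]=0\}\quad(1\le j\le p)$$

are compact. For piecewise continuous $\hat u$, the hull consists of the one-sided limits of $\hat\omega$.

A *variation* at $\omega$ is a family $z\in(\mathbb R^m)^\Gamma$ with $z_\gamma=0$ whenever $\sigma_\gamma=0$. The linearized constraint operator and its transpose are

$$(P_\omega z)_\gamma=\sum_\delta C_{v_\delta}[S_\gamma\omega]z_{\gamma-r_\delta},\qquad(\alpha P_\omega)_\gamma=\sigma_\gamma\sum_\delta\alpha_{\gamma+r_\delta}^*C_{v_\delta}[S_{\gamma+r_\delta}\omega].$$

A *dependence* at $\omega$ is a family $\alpha\in(\mathbb R^p_+)^\Gamma$ that vanishes off $I(\omega)$ and satisfies $\alpha P_\omega=0$. An admissible configuration is *regular* if it has no nonzero summable dependence. A *modification* of $\hat\omega(t)$ is an admissible configuration obtained by changing finitely many entries $w_\gamma$.

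## 3. Necessary optimality conditions

**Assumption 1 (Regularity of order $s\in\mathbb R$).** *There is $M$ such that, for every $j\ge1$ and $\omega\in K_j$, some variation $z$ at $\omega$ satisfies*

$$P_\omega z\le0\ \text{ on }I(\omega),\qquad(P_\omega z)_{0,j}\le-1,\qquad|z_\gamma|\le M(1+\|\gamma\|)^{-s}\quad(\gamma\in\Gamma).$$

For $\varrho=1$, only finitely many $\sigma_\gamma$ are nonzero and $s$ is irrelevant. By Gordan's theorem and compactness, the assumption then says that the active control gradients of the stacked problem are positively linearly independent on $K$.

The uniform Mangasarian–Fromovitz condition asks for $\kappa>0$ and a bounded function $\bar z$, vanishing outside $[0,T)$, such that

$$\hat C(t)+\sum_\delta\hat C_{v_\delta}(t)\bar z(t-r_\delta)\le-\kappa\quad\text{a.e. on }[0,T].\tag{MF}$$

It implies Assumption 1 for every $s$. Indeed, limits of $\bar z(t_k+\cdot)$ along suitable sequences with $\hat\omega(t_k)\to\omega$ give uniformly bounded variations with $P_\omega z\le-\kappa$ on $I(\omega)$. It remains to multiply $z_\gamma$ by $(2/\kappa)e^{-\varepsilon\|\gamma\|}$ with a small fixed $\varepsilon$.

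The Hamiltonian and the augmented Hamiltonian are $H=\lambda^*f$ and $\mathcal H=H+\mu^*C$.

**Theorem 3.1 (Minimum Principle).** *Let $(\hat u,\hat x)$ be a Pontryagin minimum satisfying Assumption 1. Suppose that one of the following holds:*

**(A)** *$s>\varrho-2$.*

**(B)** *$s=\varrho-2$, and either $\hat u$ is continuous almost everywhere, or each $C_j$ is the sum of a $C^1$ function of $(t,y)$ and a function convex in $(y,v)$.*

*Then there exist $\lambda\in W^{1,1}([0,T],\mathbb R^n)$, $\lambda_0\ge0$, $\nu\in\mathbb R^q$ and $\mu\in L^1([0,T],\mathbb R^p)$, with $(\lambda_0,\nu,\mu)\ne0$, such that for a.e. $t\in[0,T]$:*

1. *Adjoint equation:*
$$\dot\lambda(t)^*=-\sum_\delta\hat{\mathcal H}_{y_\delta}(t+r_\delta).$$

2. *Transversality condition:*
$$\lambda(T)^*=\lambda_0g_x(\hat x(T))+\nu^*\psi_x(\hat x(T)).$$

3. *Minimum condition: every regular modification $\omega$ of $\hat\omega(t)$ satisfies*
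$$\sum_{\gamma\in\Gamma}\lambda(t+\gamma)^*\big(f[S_\gamma\omega]-\hat f(t+\gamma)\big)\ge0.$$

4. *Local minimum condition:*
$$\sum_\delta\hat{\mathcal H}_{v_\delta}(t+r_\delta)=0.$$

5. *Sign and complementarity conditions: $\mu(t)\ge0$ and $\mu(t)^*\hat C(t)=0$.*

*In case (A), $\mu\in L^\infty$ and $\lambda\in W^{1,\infty}$.*

**Remark.** The sum in condition 3 has finitely many nonzero terms. Changing only $w_0$ gives the inequality in [10, (15)], with feasibility required at all times $t+r_\delta\le T$. Step 5 below shows that all elements of $K$ are regular. In particular, a modification is regular if every constraint affected by it holds strictly. Regularity of the modification cannot be omitted (Example 5.2).

*Proof.* Steps 1–4 construct a measure multiplier without using Assumption 1. Steps 5–7 turn it into a function. We write $g_x,\psi_x$ for the derivatives at $\hat x(T)$.

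**Step 1: Directions.** A *needle* consists of a compact set $A\subset[0,T]$ and a continuous map $\tau\mapsto\omega(\tau)$ on $A$ with two properties. First, the restriction of $\hat\omega$ to $A$ is continuous with values in $K$. Second, $\omega(\tau)$ is a regular modification of $\hat\omega(\tau)$ whose changed entries lie in a fixed finite set. Put

$$\Delta_\gamma(\tau)=f[S_\gamma\omega(\tau)]-f[\hat\omega(\tau+\gamma)]\ \text{ for }\tau\in A,\qquad\Delta_\gamma(\tau)=0\ \text{ otherwise}.$$

Only finitely many $\Delta_\gamma$ are nonzero.

A *direction* $D$ consists of a function $\phi\in C(K_0,\mathbb R^m)$, extended by zero to $\Omega$, and finitely many needles $(A_i,\omega^i)$ with weights $\beta_i\ge0$. Directions form a convex cone. Let $\xi_D$ vanish on $[-r_d,0]$ and solve

$$\dot\xi_D(t)=\sum_\delta\hat f_{y_\delta}(t)\xi_D(t-r_\delta)+k_D(t),$$

$$k_D(t)=\sum_\delta\hat f_{v_\delta}(t)\phi(\hat\omega(t-r_\delta))+\sum_{i,\gamma}\beta_i\Delta^i_\gamma(t-\gamma).$$

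For $\omega=(t,\sigma,w)$ with $\sigma_0=1$, set

$$Q_D(\omega)=\sum_\delta C_{y_\delta}[\omega]\xi_D(t-r_\delta),\qquad\Lambda_D(\omega)=Q_D(\omega)+\sum_\delta C_{v_\delta}[\omega]\phi(S_{-r_\delta}\omega).$$

These objects are linear in $D$, and $\Lambda_D$ is continuous on $K_0$. Call $D$ *strict* if $g_x\xi_D(T)<0$ and $\Lambda_{D,j}<0$ on $K_j$ for all $j\ge1$. By compactness, a strict direction admits $M_1,\kappa>0$ with

$$M_1C[\omega]+\Lambda_D(\omega)\le-\kappa\quad\text{on }K_0.\tag{1}$$

**Step 2: Corrections along a needle.** Let $D$ be strict and let $(A,\omega)$ be any needle. Put $z^0_\gamma(\tau)=\phi(\hat\omega(\tau+\gamma))$. We claim that, after increasing $M_1$ and decreasing $\kappa$, there are variations $z(\tau)$ at $\omega(\tau)$ such that

$$M_1C[S_\gamma\omega(\tau)]+Q_D(S_\gamma\omega(\tau))+(P_{\omega(\tau)}z(\tau))_\gamma\le-\kappa\quad\text{whenever }\sigma_\gamma=1.\tag{2}$$

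Moreover, $z-z^0$ is Borel on $A$ and takes finitely many values, each of finite support.

Fix $\tau$, and write $I=I(\omega(\tau))$ and $P=P_{\omega(\tau)}$. Let $b$ be the restriction to $I$ of the family $Q_D(S_\gamma\omega(\tau))+(Pz^0(\tau))_\gamma$. By (1), all but finitely many entries of $b$ are at most $-\kappa$. Thus $b^+=\max(b+\kappa,0)$ has finite support.

Suppose that no finitely supported variation $z'$ satisfies $b^++Pz'<\kappa$ on $I$. Then the affine space of these families misses the open convex set $\{a\in c_0(I):\sup a<\kappa\}$. A separating functional is a nonzero $\alpha\in\ell^1(I)$ with $\alpha\ge0$ and $\alpha P=0$. This contradicts the regularity of $\omega(\tau)$. Hence some finitely supported $z'$ gives $b+Pz'<0$ on $I$.

Use $z^0+z'$ near $\tau$. Outside a fixed finite set of indices $\gamma$, inequality (2) is just (1) at $\hat\omega(\tau+\gamma)$. For the remaining indices, its left side is negative at $\tau$ once $M_1$ is large. It stays negative nearby by continuity, since finitely many $\sigma_\gamma$ are locally constant on $A$. A finite cover of $A$ proves the claim.

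**Step 3: Use of optimality.** We show that there are no strict directions $D_0,\dots,D_q$ for which the points $\psi_x\xi_{D_k}(T)$ span a simplex with $0$ in its interior. For $q=0$, this means that there is no strict direction.

Suppose that they exist, and number all their needles $i=1,\dots,i_0$. Apply Step 2 to each direction and each needle, with common $M_1,\kappa$. For $\vartheta$ in the standard $q$-simplex, let $\phi,\beta_i,\xi,z^i$ be the corresponding convex combinations. Inequalities (1) and (2) persist. All estimates below are uniform in $\vartheta$.

Let $\bar\beta>0$ bound the weights. Let the finite set $F\subset\Gamma$ contain all entries changed by the needles or the corrections, and put

$$F'=F+\{r_\delta-r_{\delta'}:0\le\delta,\delta'\le d\}.$$

For small $\kapp_1>0$ there are arbitrarily large real $N$ with $\operatorname{dist}(N(\gamma-\gamma'),\mathbb Z)\ge\kappa_1$ for all distinct $\gamma,\gamma'\in F'$. Indeed, each of these finitely many conditions excludes a set of $N$ of density $2\kappa_1$. For such $N\ge1$, set

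$$E_i=\{\tau\in A_i:\ N\tau\in\varepsilon[i\bar\beta,\,i\bar\beta+\beta_i)+\mathbb Z\}.$$

If $\varepsilon(i_0+1)\bar\beta<\kappa_1$, the sets $E_i+\gamma$, $\gamma\in F'$, are pairwise disjoint. Their total measure is $O(\varepsilon)$. Choose $N=N(\varepsilon)$ so large that

$$\sup_t\Big|\int_{-\infty}^t(\chi_{E_i}-\varepsilon\beta_i)\Delta^i_\gamma\,d\tau\Big|\le\varepsilon^2\quad\text{for all }i,\gamma.\tag{3}$$

This is possible because the integrand is $\Delta^i_\gamma$ times a bounded function of period $1/N$ and mean zero. Such integrals are $O(1/N)$ for step functions, which are dense in $L^1$.

For $\tau\in E_i$ and $\gamma\in F'$, define $\tilde u(\tau+\gamma)=w^i_\gamma(\tau)$ and $\tilde z(\tau+\gamma)=z^i_\gamma(\tau)$, where $w^i$ is the control part of $\omega^i$. Elsewhere put $\tilde u=\hat u$ and $\tilde z=\phi\circ\hat\omega$.

If one of the times $t-r_\delta$ belongs to $\tau+F$ with $\tau\in E_i$, then all of them belong to $\tau+F'$. Otherwise none of the delayed values has been changed. Therefore $C(t,\hat{\mathbf x},\tilde{\mathbf u})\le0$ a.e., and (1), (2) give

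$$M_1C+C_y\boldsymbol\xi+C_v\tilde{\mathbf z}\le-\kappa\quad\text{a.e.},\tag{4}$$

with $C,C_y,C_v$ evaluated at $(t,\hat{\mathbf x},\tilde{\mathbf u})$. For the same reason,

$$f(t,\hat{\mathbf x},\tilde{\mathbf u})-\hat f(t)=\sum_{i,\gamma}(\chi_{E_i}\Delta^i_\gamma)(t-\gamma).\tag{5}$$

Put $u^\varepsilon=\tilde u+\varepsilon\tilde z$ and expand $f(t,\hat{\mathbf x}+\varepsilon\boldsymbol\xi,\mathbf u^\varepsilon)$ about $(t,\hat{\mathbf x},\tilde{\mathbf u})$. In the first-order terms we may replace $\tilde u,\tilde z$ by $\hat u,\phi\circ\hat\omega$, at a cost of $O(\varepsilon^2)$ in $L^1$. By (3) and (5), $\hat x+\varepsilon\xi$ then solves the integral state equation for $u^\varepsilon$ up to a uniform error $o(\varepsilon)$. Gronwall's inequality shows that the corresponding state exists on $[0,T]$ and satisfies

$$x^\varepsilon=\hat x+\varepsilon\xi+o(\varepsilon)\quad\text{uniformly}.$$

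For $\varepsilon M_1\le1$, inequality (4) now gives $C(t,\mathbf x^\varepsilon,\mathbf u^\varepsilon)\le-\varepsilon\kappa+o(\varepsilon)$. Thus, for small $\varepsilon$, the mixed constraints hold and $g(x^\varepsilon(T))<g(\hat x(T))$.

For fixed $\varepsilon$, the control $u^\varepsilon$ depends continuously on $\vartheta$ in $L^1$. The continuous maps $\vartheta\mapsto\varepsilon^{-1}\psi(x^\varepsilon(T))$ converge uniformly to $\sum_k\vartheta_k\psi_x\xi_{D_k}(T)$. By Brouwer's theorem, they have a zero for small $\varepsilon$. The controls $u^\varepsilon$ are uniformly bounded and tend to $\hat u$ in $L^1$, which contradicts minimality.

**Step 4: A measure multiplier.** There are $\lambda_0\ge0$, $\nu\in\mathbb R^q$ and finite nonnegative measures $\zeta_j$ on $K_j$, not all zero, such that

$$\lambda_T^*\xi_D(T)+\int d\zeta^*\Lambda_D\ge0\quad\text{for all }D,\qquad\lambda_T^*:=\lambda_0g_x+\nu^*\psi_x.\tag{6}$$

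If the convex cone $\{\psi_x\xi_D(T)\}$ is not $\mathbb R^q$, take $\lambda_0=0$, $\zeta=0$ and a supporting vector $\nu$. Otherwise, choose directions whose images span a simplex around $0$. No strict direction has $\psi_x\xi_D(T)=0$, since adding small multiples of the chosen directions would contradict Step 3. Hence the convex set

$$\big\{\big(g_x\xi_D(T)+a_0,\ (\Lambda_{D,j}+a_j)_j,\ \psi_x\xi_D(T)\big):\ a_0>0,\ a_j\in C(K_j),\ a_j>0\big\}$$

omits $0$. It has nonempty interior, because it contains every point with last component in the simplex and sufficiently large other components. Separation and the Riesz theorem give (6).

Let $\lambda$ be the unique bounded solution of the Volterra equation

$$\lambda(t)^*=\lambda_T^*+\sum_\delta\int_t^T\hat H_{y_\delta}(\tau+r_\delta)\,d\tau+\sum_\delta\int_{\{t(\omega)>t+r_\delta\}}d\zeta^*C_{y_\delta}[\omega],\tag{7}$$

where $t(\omega)$ is the time coordinate of $\omega$. Integrating (7) against $\dot\xi_D$ and using Fubini's theorem gives

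$$\int_0^T\lambda^*k_D\,dt=\lambda_T^*\xi_D(T)+\int d\zeta^*Q_D.$$

Thus (6) becomes

$$\int_0^T\lambda^*k_D\,dt+\sum_\delta\int d\zeta^*C_{v_\delta}[\omega]\phi(S_{-r_\delta}\omega)\ge0.\tag{8}$$

We first derive condition 3. For fixed $\gamma,j,k$, the admissible configurations having a dependence with $\alpha_{\gamma,j}=1$ and $\|\alpha\|_{\ell^1}\le k$ form a closed set, by a diagonal argument. So regularity is a Borel property. For finite $F\subset\Gamma$, the pairs $(t,(w_\gamma)_{\gamma\in F})$ that describe a regular modification violating condition 3 therefore form a Borel set. Its projection to $[0,T]$ is Lebesgue measurable and admits a measurable selection [4, Chapter III]. If this projection had positive measure, Lusin's theorem would provide a needle violating (8) with $\phi=0$. There are countably many $F$, so condition 3 holds.

Next take $\pm\phi$ and no needles in (8). This gives the identity of measures

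$$\sum_\delta(S_{-r_\delta})_\#(\zeta^*C_{v_\delta})=-G\,\ell\ \text{ on }K_0,\qquad G(t)=\sum_\delta\hat H_{v_\delta}(t+r_\delta),$$

where $\#$ denotes the image measure and $G$ is bounded. Decompose $\zeta=\mu\ell+\eta$ with $\eta\perp\ell$. The density $\mu$ may be regarded as an integrable function of $t$, and it satisfies condition 5. Since $\ell$ is shift invariant, the identity splits into its absolutely continuous and singular parts. The first is condition 4. The second is

$$\sum_\delta(S_{-r_\delta})_\#(\eta^*C_{v_\delta})=0\quad\text{on }K_0.\tag{9}$$

If $\eta=0$, then (7) gives conditions 1 and 2.

**Step 5: A mean value estimate.** Put $\Gamma_L=\{\gamma\in\Gamma:|\gamma|\le T,\ L/2\le\|\gamma\|\le3L\}$. Let $\omega\in K_0$, and let $\alpha\ge0$ vanish off $I(\omega)$ and satisfy $\sup_\gamma|(\alpha P_\omega)_\gamma|\le R$. We claim that, for $L\ge4\max_\delta\|r_\delta\|$,

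$$|\alpha_0|\le cL^{-1-s}\sum_{\gamma\in\Gamma_L}|\alpha_\gamma|+c_LR.\tag{10}$$

The constants do not depend on $\omega$ or $\alpha$, and $c$ does not depend on $L$.

Suppose that $\alpha_{0,j}>0$, and take $z$ from Assumption 1. With the cutoff $\varphi_\gamma=\min\{1,\max\{0,2-\|\gamma\|/L\}\}$, we have

$$\alpha_{0,j}\le-\sum_\gamma\varphi_\gamma\alpha_\gamma^*(P_\omega z)_\gamma=-\sum_\gamma(\alpha P_\omega)_\gamma\varphi_\gamma z_\gamma+\sum_{\gamma,\delta}(\varphi_{\gamma-r_\delta}-\varphi_\gamma)\,\alpha_\gamma^*C_{v_\delta}[S_\gamma\omega]z_{\gamma-r_\delta}.$$

All these sums are finite. The first sum on the right is bounded by $c_LR$. A nonzero term in the second has $\gamma\in\Gamma_L$, a cutoff difference $O(1/L)$, and $|z_{\gamma-r_\delta}|=O(L^{-s})$. This proves (10). For $s\ge-1$, taking $R=0$ and $L\to\infty$ and using shift invariance shows that every element of $K$ is regular.

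Apply (10) with $\omega=\hat\omega(t)$, $\alpha_\gamma=\mu(t+\gamma)$ and $R=\|G\|_\infty$. This gives

$$|\mu(t)|\le cL^{-1-s}\sum_{\gamma\in\Gamma_L}|\mu(t+\gamma)|+c_L\|G\|_\infty\quad\text{a.e.}\tag{11}$$

To treat $\eta$, put $\eta^\gamma=(S_{-\gamma})_\#\eta$. Choose a finite measure $\eta'$ on $K$ with $\eta^\gamma\ll\eta'$ for all $\gamma$, and let $\alpha_\gamma=d\eta^\gamma/d\eta'$. The measure $\eta_j^\gamma$ is carried by $\{\omega:(\gamma,j)\in I(\omega)\}$. The image of (9) under $S_{-\gamma}$ says that $(\alpha(\omega)P_\omega)_\gamma=0$ for $\eta'$-a.e. $\omega$. Thus $\alpha(\omega)$ is a dependence for $\eta'$-a.e. $\omega$.

Let $\bar\eta$ be the time marginal of $\sum_j\eta_j$. Integrating (10) over $\{\omega\in K_0:t(\omega)\in E\}$ gives, for every Borel set $E$,

$$\bar\eta(E)\le cL^{-1-s}\sum_{\gamma\in\Gamma_L}\bar\eta(E+\gamma).\tag{12}$$

**Step 6: Case (A).** Once all but one coordinate of $\gamma$ are fixed, the condition $|\gamma|\le T$ leaves boundedly many choices. Hence $\#\Gamma_L=O(L^{\varrho-1})$. Since $s>\varrho-2$, we can fix $L$ with $cL^{-1-s}\#\Gamma_L\le1/2$. Then (12) with $E=\mathbb R$ gives $\eta=0$.

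Inequality (11) reads $|\mu|\le\mathcal T|\mu|+c'$, where $\mathcal T$ is a positive operator of norm at most $1/2$ on both $L^1$ and $L^\infty$. Iteration gives $|\mu|\le\mathcal T^k|\mu|+2c'$, and $\mathcal T^k|\mu|\to0$ in $L^1$. Thus $\mu$ is bounded and $\lambda$ is Lipschitz.

**Step 7: Case (B).** For $\varrho=1$ the exponent is irrelevant and Step 6 applies. Let $\varrho\ge2$, let $\gamma_1,\gamma_2$ be the first two basis elements, and let $E$ be an interval of length $|E|<|\gamma_1|$.

We count the $\gamma\in t-E$ with $\|\gamma\|\le3L$. There are $O(L^{\varrho-2})$ choices for the coordinates after the second. For each, the second coordinate $k$ must put $k\gamma_2$ in a given arc of length $|E|$ modulo $\gamma_1$, and it then determines the first coordinate. Since $\gamma_2/\gamma_1$ is irrational, the proportion of such $k$ tends to $|E|/|\gamma_1|$, uniformly in the arc, by Weyl's theorem [13]. Consequently,

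$$\sum_{\gamma\in\Gamma_L}\bar\eta(E+\gamma)=\int\#\big(\Gamma_L\cap(t-E)\big)\,d\bar\eta(t)\le c'L^{\varrho-1}\big(|E|+o(1)\big).$$

Letting $L\to\infty$ in (12), with $s=\varrho-2$, yields $\bar\eta(E)\le cc'|E|$. Hence the time marginal of $\eta$ has a bounded density $\mu'\ge0$.

We claim that, for $\eta_j$-a.e. $\omega=(t,\sigma,w)$,

$$\hat C_j(t)=0,\qquad\nabla_{y,v}C_j[\omega]=\nabla_{y,v}C_j[\hat\omega(t)].\tag{13}$$

Lebesgue null sets of times may now be ignored. If $\hat u$ is continuous almost everywhere, so is $\hat\omega$. The only point of $K$ over a continuity point $t$ is $\hat\omega(t)$, and (13) follows.

In the convex case, test (9) with the bounded Borel function $\phi(\omega)=\sigma_0(\hat u(t)-w_0)$. For $\eta_j$-a.e. $\omega$, convexity and $C_j[\omega]=0$ give

$$\sum_\delta(C_j)_{v_\delta}[\omega]\phi(S_{-r_\delta}\omega)\le\hat C_j(t)\le0.$$

The integrals of the left sides add up to zero, so both inequalities are equalities almost everywhere. The convex summand of $C_j$, minus its tangent plane at the arguments given by $\omega$, therefore also attains its minimum at those given by $\hat\omega(t)$. Its gradients at the two points agree, which proves (13).

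By (13), equation (7) gives conditions 1 and 2 with multiplier $\mu+\mu'$. Testing (9) with functions of $t$ shows that $\mu+\mu'$ satisfies condition 4. Condition 5 follows from (13). Finally, $\|\mu+\mu'\|_1$ is the total mass of $\zeta$, so nontriviality is preserved. ∎

**Remark.** Without the additional hypothesis in (B), the costate (7) is still absolutely continuous for $s=\varrho-2$. For every $s\ge-1$ it is continuous: take $E=\{t\}$ in (12) and let $L\to\infty$.

## 4. Difference constraints and the rank of the delays

We speak of *difference constraints* if each $C_j$ has the form $c_j(t,y)+v'-v''$, where each of $v',v''$ is either zero or a component of some $v_\delta$. State-dependent bounds on controls and on their delayed increments are of this type. The direct extension of the rank condition for the stacked problem is the following.

**Assumption 2 (Finite rank condition).** *No element of $K$ has a nonzero dependence of finite support.*

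**Theorem 4.1.** *For given delays, the following are equivalent.*

1. *$\varrho\le2$.*
2. *In every problem with difference constraints, on any horizon, every Pontryagin minimum satisfying Assumption 2 has nontrivial multipliers $\lambda\in W^{1,1}$, $\mu\in L^1$, $\lambda_0\ge0$, $\nu$ satisfying conditions 1–5 of Theorem 3.1.*

The counterexample for $\varrho\ge3$ needs a thin invariant set, similar to those of [3].

**Lemma 4.2.** *Let $a_1>0>a_2$ and $a_3$ be rationally independent. Some compact Lebesgue null set contains an infinite sequence $(t_k)$ with $t_{k+1}-t_k\in\{a_1,a_2,a_3\}$.*

*Proof.* A *word* $W$ is a finite sequence of these steps. Let $\Sigma W$ be its sum and $\Pi W$ the set of its partial sums, including $0$. Consider triples $\mathcal W=(W_1,W_2,W_3)$ with rationally independent sums and $\Sigma W_1>0>\Sigma W_2$. Put

$$h=\max_i|\Sigma W_i|,\qquad Z(\mathcal W)=\bigcup_i\Pi W_i+[-3h,3h].$$

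This set contains an infinite path from $0$: append $W_2$ when the current sum is nonnegative, and $W_1$ otherwise. It suffices to find triples $\mathcal W'$ with $Z(\mathcal W')\subset Z(\mathcal W)$ of arbitrarily small measure. Iteration from the one-letter words and a diagonal argument then give a path in a compact null set.

We use a simple ordering rule. Suppose that adding finitely many numbers of modulus at most $h$ leads from one point of $[-h,h]$ to another. Then they can be ordered so that all intermediate sums stay in $[-h,h]$: add a number of sign opposite to the current sum whenever one is left.

Let $\tau=(\Sigma W_i)_i\in\mathbb R^3$. By Kronecker's theorem [13], the vectors $k\times\tau$, $k\in\mathbb Z^3$, are dense in $\tau^\perp$. This plane meets the open positive octant. Every $k\in\mathbb Z^3$ is a cross product $e\times e'$ of integer vectors. Hence we can choose

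$$v=(e\cdot\tau)e'-(e'\cdot\tau)e$$

arbitrarily small and with positive entries. Changing both signs if necessary, we have $a=e\cdot\tau>0$.

Let $p_l/q_l$ be the convergents of the irrational number $(e'\cdot\tau)/a$. Then

$$n_l:=q_le'-p_le=(q_l/a)v+o(1),\qquad|n_l\cdot\tau|\le a/q_{l+1},$$

and the signs of $n_l\cdot\tau$ alternate. Put $h_1=a/q_{l+1}$. For large $l$, the vectors $n_l,n_{l+1}$ are positive, $h_1\le h$, and $(|n_l|+|n_{l+1}|)h_1\le3|v|$.

Form words $A,B$ from the $W_i$ with these multiplicities. Their sums have opposite signs and irrational ratio, so $\mathbb N\Sigma A+\mathbb N\Sigma B$ is dense in $\mathbb R$. Starting from a suitable $W_i$, we can therefore form a third word $V$ from the $W_i$ with $|\Sigma V|\le h_1$ and with $\Sigma V$ rationally independent of $\Sigma A,\Sigma B$. Order the blocks of $A,B,V$ by the rule, so that

$$\Pi A\cup\Pi B\cup\Pi V\subset\bigcup_i\Pi W_i+[-h,h].$$

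Let $0<h'\le h_1/3$. Form $W_1',W_2'$ from copies of $A,B$, with sums in $(0,h']$ and $[-h',0)$ respectively. Let $W_3'$ be $V$ followed by copies of $A,B$, with sum in $[-h',h']$. Order the copies of $A,B$ by the rule with $h_1$. The three sums are rationally independent, and

$$Z(\mathcal W')\subset\big((\Pi A\cup\Pi B)+[-2h_1,2h_1]\big)\cup\big(\Pi V+[-3h',3h']\big)\subset Z(\mathcal W).$$

The middle set has measure at most $12|v|\max_i\#\Pi W_i+6h'\,\#\Pi V$. Choose first $v$ and then $h'$ small. ∎

*Proof of Theorem 4.1.* For $\omega\in K$, form a directed graph whose vertices are the components of the entries $z_\gamma$ with $\sigma_\gamma=1$, together with a root $o$ representing the value zero. Each active row of $P_\omega z$ has the form $z(\text{head})-z(\text{tail})$ and defines an edge. A directed cycle would give a dependence of finite support, so there is none.

Given an edge, let $Y$ consist of its head and all vertices reachable from it. The function $z=\chi_Y(o)-\chi_Y$ vanishes at $o$, makes all active rows nonpositive, and makes the given row equal to $-1$. Thus Assumption 1 holds with $s=0$, and Theorem 3.1 applies when $\varrho\le2$.

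Now let $\varrho\ge3$, and choose rationally independent delays $r,r',r''$. Apply Lemma 4.2 to $r,-r',-r''$. Translate the null set $Z$ and choose $T$ so that $Z\subset(1+r_d,T)$. Let $c_0\ge0$ be smooth with zero set $Z$, and let $0\ne b\in C_c^\infty((0,1))$. With zero initial functions and scalar variables, minimize $-x(T)$ subject to $\dot x=bu$ and

$$u(t)-u(t-r)\le c_0(t)-x(t),$$

$$u(t-r')-u(t)\le c_0(t)-x(t),\qquad u(t-r'')-u(t)\le c_0(t)-x(t).$$

Every state is constant on $[1,T]$. Sum the constraints along the first $N$ steps of the path $(t_k+\tau)$. For a.e. small $\tau$, this gives $Nx(T)\le2\|u\|_\infty+N\,O(|\tau|)$. Letting $\tau\to0$ and then $N\to\infty$ gives $x(T)\le0$. So the zero pair is globally optimal.

Its active edges do not touch the root. A nonzero dependence of finite support would thus be a circulation and contain a directed cycle, contrary to the independence of $r,r',r''$. Hence Assumption 2 holds.

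The constraints are active only on $Z$, so condition 5 forces $\mu=0$. Then $\lambda\equiv-\lambda_0$, and condition 4 gives $\lambda_0b=0$. All multipliers are trivial. ∎

## 5. Analytical examples

All examples have zero initial functions and no terminal constraint. We keep the function $b$ of Section 4. The first two examples explain why our hypotheses differ from those of [10].

**Example 5.1.** Let $T=4$ and $r_1=1$. Minimize $-x(4)$ subject to $\dot x=bu$ and

$$x(t)+u(t)\le(t-2)^2,\qquad-u(t-1)\le(t-3)^2.$$

The gradients with respect to $(v_0,v_1)$ are independent, so both assumptions of [10] hold. The constraints imply $x(4)\le2(t-2)^2$ for a.e. $t\in[1,3]$, so the zero pair is optimal. They are active only at isolated times. As in Section 4, all multiplier functions are trivial and $\lambda_0=0$.

**Example 5.2.** Minimize $\int_0^1u^2(1-u)\,dt$ subject to $\dot x=u^2$ and $(u^2-1)((u-2)^2+x)\le0$. The value $u=2$ requires $x=0$, and $u=0$ a.e. on $\{x=0\}$. So admissible controls satisfy $|u|\le1$, and the zero pair is optimal with inactive constraint. Its multipliers have $\mu=0$, $\lambda=0$ and $\lambda_0>0$. The minimum condition fails at the admissible nonregular value $u=2$.

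We now show that the exponent in Theorem 3.1 cannot be improved.

**Theorem 5.3.** *For each $\varrho\ge2$, there are delays of rank $\varrho$ and two linear problems with $C^\infty$ data and one mixed constraint, each having the zero pair as a global minimum, with the following properties.*

1. *The first satisfies Assumption 1 with $s=\varrho-2$, and $\mu$ is unbounded for every nontrivial set of multipliers. In particular, (MF) fails.*
2. *The second satisfies Assumption 1 for every $s<\varrho-2$, but has no nontrivial multipliers with $\mu\in L^1$.*

*Proof.* **The delays.** Let $m=\varrho-1$. By Baire's theorem, there is $\theta\in(0,1)^m$ such that $1,\theta_1,\dots,\theta_m$ are rationally independent and, for each $k$, there are arbitrarily large integers $q$ with $\max_i\operatorname{dist}(q\theta_i,\mathbb Z)\le q^{-k}$. Take the delays $l$ and $l+\theta_i$, $0\le l\le4$, and let $T=5$.

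Choose inductively integers $q_k\ge2^k$ and vectors $n_k\in\mathbb Z^m$ with

$$\max_i\operatorname{dist}(q_k\theta_i,\mathbb Z)\le q_k^{-k},\qquad q_k\ge k\sum_{l<k}(q_l+|n_l|),\qquad\operatorname{dist}\Big(n_k\cdot\theta-\frac1{2q_k},\mathbb Z\Big)\le\frac1{kq_k}.\tag{14}$$

For the first problem, put $\Phi_n=0$ for all $n\in\mathbb Z^m$. For the second, put

$$h_k(t)=\cos2\pi q_kt,\qquad\Phi_n(t)=\sum_k\big(h_k(t+n\cdot\theta)-h_k(t)\big).$$

By (14), these functions are smooth and $1$-periodic, and

$$\|\Phi_n\|_\infty\le\sum_k\min\{2,\,2\pi|n|2^{-k^2}\}=o(\log|n|).\tag{15}$$

In both cases, $\Phi_{n+n'}(t)=\Phi_n(t)+\Phi_{n'}(t+n\cdot\theta)$. Set $a_i=\Phi_{-e_i}$, where the $e_i$ are the unit vectors.

**The constraint.** Choose $0\le\rho\in C_c^\infty((1,3))$ with $\sum_{l\in\mathbb Z}\rho(t+l)=1$, and put

$$U_i(t)=\sum_{l=0}^4\rho(t-l)u_i(t-l).$$

On $[3,5]$, this is the $1$-periodization of $\rho u_i$. Let $c_0$ be smooth, positive on $[0,4)$ and zero on $[4,5]$. Both problems have $\dot x=bu_1$ and the constraint

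$$\sum_{i=1}^m\big(e^{a_i(t)}U_i(t-\theta_i)-U_i(t)\big)+x(t)-c_0(t)\le0.\tag{16}$$

Along the zero pair it is active exactly on $[4,5]$.

**The order of regularity.** We use the Pólya urn flow [14],

$$Y_i(n)=\frac{n_i+1}{|n|+m}\binom{|n|+m-1}{m-1}^{-1}\ \text{ for }n\in\mathbb N_0^m,\qquad Y_i(n)=0\ \text{ otherwise},$$

where $n_i$ denotes the $i$-th coordinate of $n$. Direct calculation shows that $\sum_i(Y_i(n-e_i)-Y_i(n))$ equals $-1$ at $n=0$ and $0$ elsewhere. Also $Y_i(n)=O((1+|n|)^{2-\varrho})$.

For $t\in[4,5]$ and $\gamma=l+n\cdot\theta$ with $l\in\mathbb Z$, set $z_{\gamma,i}=\sigma_\gamma e^{-\Phi_n(t)}Y_i(n)$. At active indices,

$$(P_\omega z)_\gamma=e^{-\Phi_n(t)}\sum_i\big(Y_i(n-e_i)-Y_i(n)\big),$$

which is $-1$ for $n=0$ and $0$ otherwise. When $\sigma_\gamma=1$, the quantities $1+\|\gamma\|$ and $1+|n|$ are comparable. Together with (15), this gives the stated orders.

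**The first problem.** Let $\mu^\circ$ be the multiple of $\sum_k\cos^{2k^4}(\pi q_kt)$ that has mean one. The $k$-th summand has mean at most $k^{-2}$, so $\mu^\circ$ is integrable over a period. It is essentially unbounded, since all summands are continuous, nonnegative and equal to $1$ at the integers.

The difference $\Psi_i=\mu^\circ(\cdot+\theta_i)-\mu^\circ$ agrees a.e. with a smooth function. Indeed, the $j$-th derivative of its $k$-th term is $O((2\pi k^4)^{j+1}q_k^{j-k})$. Take

$$J=-x(5)-\sum_i\int_0^5\rho\,\Psi_i\,u_i\,dt.$$

Multiplying (16) by $\mu^\circ$ and integrating over $[4,5]$ gives $J\ge0$. So the zero pair is optimal.

Any multiplier $\mu$ vanishes on $[0,4)$. Let $\tilde\mu$ be the periodic extension of its restriction to $[4,5]$. Conditions 1 and 2 give $\lambda=-\lambda_0+\int_0^1\tilde\mu$ on $[0,4]$. Condition 4 on $(0,1)$ therefore gives

$$\int_0^1\tilde\mu\,dt=\lambda_0.\tag{17}$$

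On $(1,3)$ it gives $\tilde\mu(\cdot+\theta_i)-\tilde\mu=\lambda_0\Psi_i$. Thus $\tilde\mu-\lambda_0\mu^\circ$ is invariant under an irrational rotation and has mean zero. Hence $\tilde\mu=\lambda_0\mu^\circ$, which is unbounded unless all multipliers vanish. By case (A) of Theorem 3.1, (MF) cannot hold.

**The second problem.** Take $J=-x(5)$, and put $h^N=\sum_{k\le N}h_k$. Then $h^N(t)+a_i(t)-h^N(t-\theta_i)\to0$ uniformly. Multiply (16) by $e^{h^N}/\int_0^1e^{h^N}$, integrate over $[4,5]$, and let $N\to\infty$. This gives $x(5)\le0$, so the zero pair is optimal.

For an integrable multiplier, (17) holds again. Condition 4 now gives $\tilde\mu(t-\theta_i)=e^{a_i(t)}\tilde\mu(t)$, and hence

$$\tilde\mu(t+n\cdot\theta)=e^{\Phi_n(t)}\tilde\mu(t)\quad\text{a.e., for all }n.$$

By (14), the terms of $\Phi_{n_k}$ with index $l<k$ contribute $O(1/k)$. The term $l=k$ equals $-2h_k+O(1/k)$. The remaining terms contribute at most $2\pi\sum_{l>k}q_l^{1-l}$. Thus $\Phi_{n_k}+2h_k\to0$ uniformly. Since $e^{-2h_k}$ converges weakly$^*$ in $L^\infty$ to its mean,

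$$\int_0^1\tilde\mu\,dt=\int_0^1e^{\Phi_{n_k}}\tilde\mu\,dt\ \longrightarrow\ \int_0^1e^{-2\cos2\pi t}\,dt\int_0^1\tilde\mu\,dt.$$

The first factor on the right exceeds $1$ by Jensen's inequality. Hence $\mu=0$, and (17) gives $\lambda_0=0$. ∎

## 6. Conclusion

The Minimum Principle for delayed problems with mixed inequality constraints extends to incommensurate delays and, at the critical order, beyond uniform regularity. Regularity of order greater than $\varrho-2$ gives bounded multipliers. Order $\varrho-2$ gives integrable multipliers for almost everywhere continuous controls or convex constraints. For every $\varrho\ge2$, lower orders are insufficient in general. For difference constraints, the finite rank condition suffices precisely for delays of rank at most two.

Two questions remain open. We do not know whether the additional hypothesis in case (B) can be removed. The examples of Theorem 5.3 use delays of Liouville type, and the best exponent for a prescribed delay vector is not determined here.
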